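# Frozen Precoding for Federated Learning over Terahertz Channels: The Exact Bandwidth Cost of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over wideband terahertz (THz) links can avoid spectral holes by weighting the clients separately on each subcarrier. The analysis of this rule averages over a random interleaver. This paper asks what happens when the map from parameters to subcarriers is drawn once and then frozen, and answers the question for quadratic losses with condition number $\kappa$ in high dimension. With $N$ clients, a frozen interleaver can diverge at every stepsize once $\kappa>(\sqrt N+1)/(\sqrt N-1)$. A frozen random rotation converges for every channel and every $N$ if $\kappa<3+2\sqrt2$. More generally, a random isometry that expands the bandwidth by a factor $\beta$ converges whenever $\beta>(\kappa-1)^2/(4\kappa)$. Below this value, no frozen linear precoder with bounded condition number gives a dimension-free rate on all channels, even with server momentum. The main step is a sharp random-matrix inequality: splicing the rows of any fixed number of contractions in a Haar-random basis gives spectral radius at most $\sqrt2+o(1)$.

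## I. Introduction

Beam squint and molecular absorption give each THz client its own strong and weak subcarriers. Baydas and Akan [1] showed that inverting the weak ones can dominate the error of FL. They proposed to weight the clients on each subcarrier by their inverse noise variances, and they interpret this rule as minimizing a reweighted sum of the client losses. Their model permutes the parameters randomly before transmission. Averaged over that permutation, the weighted update is indeed a gradient.

For a single permutation it need not be a gradient, because different coordinates are averaged over different clients. The distinction matters when the permutation is reused, as it is in a radio with a fixed interleaver. The model then depends on the permutation, and averaging round by round is no longer valid. We therefore ask: *can one frozen linear map keep SNR-weighted aggregation stable, and how much bandwidth does it need?*

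Coordinate-dependent aggregation also occurs in sub-model training. The bounds of [2] involve the norms of the iterates. The strongly convex bounds of [3] use redrawn or rolling masks on a bounded domain. The fixed-mask analysis of [4] replaces the coordinate-dependent weights by scalar ones. Random rotations and redundant frames are established tools for mean estimation [5], straggler mitigation [6], and peak-power reduction in over-the-air FL [7]. These works do not determine when a reused precoder makes the learning loop unstable.

The closest mathematical work is in free probability. Haagerup and Larsen [8] proved that a product $xy$ of centered free variables has spectral radius $\|x\|_2\|y\|_2$. Lehner [9], using a factorization due to Haagerup, located spectra of free sums by centering the resolvent and testing an $L^2$ condition. Recent work treats polynomials in semicircular and circular variables [10] and pencils of Haar unitaries [11]. Those results give criteria for a specified operator. Our problem needs a bound that is uniform over arbitrary noncommuting Hessians, including their low-rank parts. We follow the centering strategy of [9]. The new ingredient is a complex analogue of Sinkhorn scaling [12] with sharp estimates.

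The contributions are as follows.

- We prove the spectral radius bound $\sqrt{1+s/\beta}$ for a frozen random isometry, where $s\le1$ measures the frequency selectivity of the weights. The corresponding constant for a frozen interleaver can be $\sqrt N$.
- We deduce linear convergence when $\beta>s(\kappa-1)^2/(4\kappa)$.
- We prove a matching converse for the worst channels. It covers all frozen linear precoders with bounded condition number.
- We convert the threshold into design inequalities for array size, bandwidth and local computation.

Sec. II gives the model and Sec. III defines selectivity. Sec. IV decomposes the error dynamics, and Sec. V states the main theorems. Secs. VI and VII derive and evaluate the design inequalities, and Sec. VIII concludes. Proofs are in the appendices.

## II. System Model

### A. Federated Learning Topology

A server holds $w_t\in\mathbb R^d$, and all $N$ clients take part in every round. We assume:

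**A1 (Quadratic losses).** Each $f_i$ is quadratic, with Hessian $\mu I\preceq A_i\preceq LI$ and $0<\mu<L$.

**A2 (Static weights).** On subcarrier $n\in\{1,\dots,N_c\}$, client $i$ has weight $\alpha_i^{(n)}\ge0$, with $\sum_i\alpha_i^{(n)}=1$.

Set $\kappa=L/\mu$ and $q=(\kappa-1)/(\kappa+1)$. For quantities indexed by clients, write $X^{(n)}=\sum_i\alpha_i^{(n)}X_i$. Brackets $\langle\cdot\rangle$ denote the uniform average over $n$. The normalized trace is $\tau$, the operator norm is $\|X\|$, and $\|X\|_2=\tau(X^*X)^{1/2}$.

### B. Precoding and Probability Space

All clients apply a common precoder $F\in\mathbb R^{D\times d}$ to their gradients. The $D$ symbols are split equally among the subcarriers, and $P_n$ is the coordinate projection onto block $n$. The server equalizes, weights and adds the blocks. It then applies a decoder $F^\sharp$ with $F^\sharp F=I$. With $T_n=F^\sharp P_nF$, the update is

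$$
w_{t+1}=w_t-\eta\Big(\sum_nT_n\sum_i\alpha_i^{(n)}\nabla f_i(w_t)+\epsilon_t\Big).\tag{1}
$$

The residual noise is assumed to satisfy $\mathbb E\|\epsilon_t\|^2\le\sigma^2$. The ratio $D/d$ is the *bandwidth expansion*, measured in symbols per parameter.

A precoder is *frozen* if it is drawn once, independently of the losses and of $w_0$, and used in every round. We consider two main cases, both with $F^\sharp=F^\top$.

*a) Interleaver:* $D=d$ and $F$ is a uniform permutation matrix.

*b) Haar precoder:* $F$ consists of the first $d$ columns of a Haar orthogonal $D\times D$ matrix.

All limits are taken as $d\to\infty$ with the weights fixed.

## III. Spectral Selectivity of the THz Channel

The weights of [1] are $\alpha_i^{(n)}\propto1/v_{i,n}$, where

$$
v_{i,n}=\frac{\sigma_{\epsilon,n}^2}{(\mu_{H,i}^{(n)})^2}+\sigma_{H,n}^2+\omega .\tag{2}
$$

Here $\mu_{H,i}^{(n)}$ is the mean gain. The three terms account for additive noise, gain fluctuations and compression.

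Draw a subcarrier $n$ from a law $p$, and then a client $i$ with probability $\alpha_i^{(n)}$. The *selectivity* $s\in[0,1]$ is the least constant such that

$$
\operatorname{Var}\big(\mathbb E[\phi(i)\mid n]\big)\le s\operatorname{Var}\phi(i)\tag{3}
$$

for every $p$ and every real function $\phi$. It is the $\chi^2$ contraction coefficient of the weights [13], and it vanishes on a flat channel.

**Lemma III.1 (Properties of the selectivity).** *Inequality (3) also holds for Hilbert-space-valued $\phi$, and $\operatorname{Var}(\mathbb E[u_n\mid i])\le s\operatorname{Var}u_n$ for complex $u$. If $\alpha_i^{(n)}\propto1/v_{i,n}$ and $\max_nv_{i,n}\le\Gamma\min_nv_{i,n}$ for every client, then*

$$
s\le\Big(\frac{\Gamma-1}{\Gamma+1}\Big)^2 .
$$

This bound depends only on each client's variation across the band. Differences in path loss between clients do not enter.

## IV. Error Decomposition and Statistical Structure

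Write $A_i=\frac{L+\mu}2(I-qB_i)$, so that $\|B_i\|\le1$. The linear part of (1) is $I-\eta\mathsf A$, where

$$
\mathsf A=\frac{L+\mu}2(I-qM),\qquad M=\sum_nT_nB^{(n)}.\tag{4}
$$

At the stepsize $\eta_*=2/(L+\mu)$ it equals $qM$. On a flat channel $M$ is a contraction. The effect of frequency selectivity on stability is thus captured by the growth of $M^t$.

### A. Fresh and Frozen Interleavers

**Proposition IV.1.** *Suppose that the clients share a minimizer $w^\star$ and that $\epsilon_t=0$.*

*(a) If the interleaver is redrawn independently in every round and $\eta=\eta_*$, then $\mathbb E\|w_t-w^\star\|^2\le q^{2t}\|w_0-w^\star\|^2$.*

*(b) Let $N_c=N$, $\alpha_n^{(n)}=1$ for all $n$, and $q\sqrt N>1$. There are Hessians satisfying A1 for which, with probability tending to one over a frozen interleaver, $I-\eta\mathsf A$ has an eigenvalue greater than one for every $\eta>0$.*

With many clients, a frozen interleaver can therefore fail on almost perfectly conditioned losses.

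### B. Double Centering

Haar conjugation makes the projections $P_n$ asymptotically free from the Hessians. Freeness controls products of centered variables, but neither factor in (4) is centered. The next lemma centers both at once.

**Lemma IV.2 (Complex scaling).** *Let $\beta\ge1$. Let $B_1,\dots,B_N$ be $D\times D$ contractions, and let $E$ be an orthogonal projection with $B_i=EB_iE$ and $\tau(E)\le1/\beta$. Fix $0<\lambda_0<(1+s/\beta)^{-1/2}$ and put*

$$
\gamma=\frac{s\lambda_0^2}{1-\lambda_0^2}<\beta .
$$

*For every complex $\lambda$ with $|\lambda|\le\lambda_0$, there are $u\in\mathbb C^{N_c}$ and an invertible matrix $V$ such that $R_n=u_n(I-\lambda B^{(n)})V-I$ satisfies*

$$
\langle u_n\rangle=1,\qquad\langle R_n\rangle=0,\qquad\tau(R_n)=0\ \text{ for all }n,\tag{5}
$$

$$
\langle\|R_n\|_2^2\rangle\le\frac\gamma\beta,\qquad\langle|u_n-1|^2\rangle\le\frac1\beta,\qquad\|V\|\le\frac1{1-\lambda_0\sqrt{1+s/\beta}}.\tag{6}
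$$

The first bound in (6) controls the bulk of the spectrum. The last excludes outliers caused by low-rank parts of the Hessians, which normalized traces do not detect.

We also need a Haagerup-type inequality. Such inequalities are known [14], [15]. We include a short proof of the form used here.

**Lemma IV.3 (Centered free products).** *Let $\mathcal X,\mathcal Y$ be free unital $*$-subalgebras of a $C^*$-algebra with a faithful tracial state. Let $z=\sum_jx_jy_j$ be a finite sum with centered $x_j\in\mathcal X$ and $y_j\in\mathcal Y$. Then $1,z,z^2,\dots$ are orthogonal in $L^2$, $\|z^k\|_2=\|z\|_2^k$, and*

$$
\|z^k\|\le(4k+1)\,\|z\|_2^{k-1}\sum_j\|x_j\|\|y_j\|\qquad(k\ge1).
$$

## V. Convergence under Frozen Precoding

### A. Achievability

**Theorem V.1 (Growth of the aggregated matrix).** *Fix the weights, $\beta\ge1$, and $\rho>\sqrt{1+s/\beta}$. There is a constant $C=C(N_c,s,\beta,\rho)$ such that, for the Haar precoder with $D\ge\beta d$,*

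$$
\inf_{B_1,\dots,B_N}\mathbb P\big(\|M^t\|\le C\rho^t\ \text{ for all }t\ge0\big)\longrightarrow1 .
$$

*The infimum is over all deterministic real $d\times d$ contractions, symmetric or not.*

For $D=d$ and $\alpha_n^{(n)}=1$, the matrix $M$ takes its $n$-th block of rows from $B_n$ in a random basis. Its spectral radius is at most $\sqrt2+o(1)$, whereas in a fixed basis it can equal $\sqrt N$.

Let $\bar\alpha_i=\langle\alpha_i^{(n)}\rangle$, and let $w^\circ$ minimize the surrogate objective $\sum_i\bar\alpha_if_i$ of [1]. Put $G^2=\sum_i\bar\alpha_i\|\nabla f_i(w^\circ)\|^2$.

**Theorem V.2 (Linear convergence).** *Assume A1, A2, $\beta\ge1$, and*

$$
\beta>s\,\frac{(\kappa-1)^2}{4\kappa}.\tag{7}
$$

*Use a frozen Haar precoder with $D\ge\beta d$, and take $\eta=\eta_*$. Fix $r$ with $q\sqrt{1+s/\beta}<r<1$. There are a constant $C$ independent of $d$ and an event $\mathcal E$ on which $\|(I-\eta_*\mathsf A)^t\|\le Cr^t$ for all $t$. Uniformly over the losses, $\mathbb P(\mathcal E)\to1$. Moreover,*

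$$
\big(\mathbb E[\mathbf 1_{\mathcal E}\|w_t-w^\circ\|^2]\big)^{1/2}\le Cr^t\|w_0-w^\circ\|+\frac{C\eta_*}{1-r}\big(\sqrt s\,G+\sigma\big).\tag{8}
$$

One successful draw of the precoder thus serves for an unlimited number of rounds.

### B. Converse

Suppose that the clients share a minimizer and there is no noise. Any prescribed schedule of stepsizes and momentum multiplies the initial error by $\varphi(\mathsf A)$, for a polynomial with $\varphi(0)=1$. The root-mean-square error from a uniformly random unit initial error is then $\|\varphi(\mathsf A)\|_2$.

**Theorem V.3 (Converse for linear precoders).** *Let $1\le\beta<(\kappa-1)^2/(4\kappa)$. There are positive constants $N_0,\delta,c_0,c_1$, depending only on $\mu,L,\beta$, with the following property.*

*Let $N=N_c\ge N_0$ and $\alpha_n^{(n)}\ge1-\delta$ for all $n$. Take any family of frozen precoders, deterministic or random, with $\limsup D/d\le\beta$ and $\|F\|\|F^\sharp\|\le\Lambda$ for some constant $\Lambda$. Then, for every real polynomial with $\varphi(0)=1$,*

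$$
\limsup_{d\to\infty}\ \sup_{A_1,\dots,A_N}\mathbb P\big(\|\varphi(\mathsf A)\|_2\ge c_0\big)>0,\tag{9}
$$

*where the supremum is over deterministic Hessians satisfying A1. For $\varphi(x)=(1-\eta x)^t$ with $\eta>0$, one may replace $c_0$ by*

$$
\frac{(1+c_1\eta)^t}{2\sqrt{t+1}}.
$$

*For deterministic precoders and for the Haar precoder, the left side of (9) equals one.*

Together, the two theorems identify the infimal bandwidth expansion that gives a dimension-free linear rate on every channel:

$$
\beta^\star(\kappa)=\max\Big\{1,\frac{(\kappa-1)^2}{4\kappa}\Big\}.\tag{10}
$$

Sharpness here refers to the worst weights. We do not claim that (7) is necessary for each individual channel.

## VI. Design Inequalities and Physical Parameterization

### A. Bandwidth and Local Computation

Solving (7) for $\kappa$ gives, when $s>0$,

$$
\kappa<\Big(\sqrt{\beta/s}+\sqrt{1+\beta/s}\Big)^2.\tag{11}
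$$

Local steps can replace bandwidth. Suppose that each client takes $K$ gradient steps of size $1/L$ and transmits its model difference. The update again has the form (1), with $A_i$ replaced by $I-(I-A_i/L)^K$ and the surrogate changed accordingly. Hence $\kappa$ is replaced by

$$
\kappa_K=\frac1{1-(1-1/\kappa)^K}.
$$

Since $e^{-0.19}<2\sqrt2-2$, a frozen rotation with $\beta=1$ is stable on every channel once $K\ge0.19\kappa$. In contrast, Proposition IV.1(b) still applies while $(1-1/\kappa)^K>2/(1+\sqrt N)$. A frozen interleaver can therefore diverge whenever

$$
K<(\kappa-1)\ln\frac{1+\sqrt N}2 .\tag{12}
$$

### B. Beam Squint

Consider the array model of [1] with $N_{\rm ant}$ elements at half-wavelength spacing, steered toward the client angle $\phi_i$. With $\operatorname{sinc}x=\sin x/x$, it gives

$$
\mu_{H,i}^{(n)}\propto\operatorname{sinc}^2\Big(\frac{\pi N_{\rm ant}(f_n-f_c)\sin\phi_i}{2f_c}\Big).
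$$

Suppose that squint is the only frequency dependence in (2). For an occupied band of width $B$ centered at $f_c$, put

$$
x=\frac{\pi N_{\rm ant}B}{4f_c}\max_i|\sin\phi_i| .
$$

If $x<\pi$, Lemma III.1 applies with $\Gamma=\operatorname{sinc}^{-4}x$. A sufficient condition for convergence is then

$$
\beta>\frac{(\kappa-1)^2}{4\kappa}\Big(\frac{1-\operatorname{sinc}^4x}{1+\operatorname{sinc}^4x}\Big)^2.\tag{13}
$$

This condition does not involve the number of clients, their distances or the transmit power. The last factor is asymptotic to $x^4/9$ for small $x$. If the band contains nulls, (7) remains available with $s=1$.

## VII. Numerical Illustration

The following numbers evaluate the bounds and are not simulations. Take $f_c=300$ GHz, $B=10$ GHz and $N_{\rm ant}=64$, as in [1], with clients within $60^\circ$ of broadside. Then $x\le1.4511$ and $s\le0.411$. We keep $B$ fixed and realize the expansion through additional OFDM symbols. The table lists guaranteed condition numbers, rounded down.

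| Expansion $\beta$ | 1 | 2 | 4 | 16 |
|---|---|---|---|---|
| Every channel (sharp) | 5.82 | 9.89 | 17.94 | 65.98 |
| This array (sufficient) | 11.6 | 21.4 | 40.9 | 157.7 |

On the channel of Proposition IV.1(b), a frozen interleaver can already fail at $\kappa=1.93$ with 10 clients, and at $\kappa=1.20$ with 128 clients. For $\kappa=1000$ and 128 clients, it can fail with 1800 local steps. A frozen rotation is stable with 190.

## VIII. Conclusion

Reusing the precoder changes the stability of SNR-weighted aggregation. The analysis gives three design conclusions.

- *Interleavers must be redrawn:* a fresh permutation preserves the contraction factor $q$ in mean square, while a frozen one can raise it to $q\sqrt N$.
- *Rotations can be frozen:* one random rotation limits the asymptotic factor to $q\sqrt2$ on every channel.
- *Stability has an exact bandwidth cost:* the worst-case expansion is (10), and the Haar precoder achieves every larger value.

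The results concern quadratic losses and are asymptotic in $d$. By linearization, Theorem V.2 also gives local convergence of the noiseless iteration at a common minimizer of $C^2$ losses whose Hessians there lie between $\mu I$ and $LI$. Global convergence for such losses, and fast structured precoders, remain open.

## Appendix A: Proof of Lemma III.1

The vector-valued statement follows by summing (3) over coordinates. For a fixed $p$, the two conditional expectations are adjoint operators between the mean-zero $L^2$ spaces. They have the same norm, which gives the reversed inequality.

For the last claim, write $\alpha_i^{(n)}=a_ic_nm_{in}$ with $1\le m_{in}\le\Gamma$. The likelihood ratio of two conditional laws of $i$ given $n$ varies by a factor of at most $\Gamma^2$. The same holds for two conditional laws of $n$ given $i$. The odds of any event therefore differ by at most that factor, so the total variation distance is at most

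$$
\max_{y>0}\Big(\frac{\Gamma^2y}{1+\Gamma^2y}-\frac y{1+y}\Big)=\frac{\Gamma-1}{\Gamma+1}.
$$

Each conditional expectation contracts the oscillation $\max\phi-\min\phi$ by this factor. Their common squared norm is an eigenvalue of their composition on mean-zero functions. Applying both contractions to a corresponding eigenfunction proves the bound. ∎

## Appendix B: Proof of Proposition IV.1

(a) The $T_n$ are projections with mutually orthogonal ranges, and $\mathbb ET_n=I/N_c$. For $e$ independent of the current permutation,

$$
\mathbb E\big[\|Me\|^2\mid e\big]=\langle\|B^{(n)}e\|^2\rangle\le\|e\|^2.
$$

Iterating gives the claim.

(b) Here $N$ divides $d$. Split the coordinates into $d/N$ groups of size $N$. On each group, let $B_i$ be the reflection that exchanges $\mathbf 1/\sqrt N$ and the $i$-th basis vector. Call a group aligned if its $i$-th coordinate is sent on subcarrier $i$ for every $i$.

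One given group is aligned with probability tending to $N^{-N}$, and two given groups with probability tending to $N^{-2N}$. By Chebyshev's inequality, an aligned group exists with probability tending to one.

On that group, $(M\mathbf 1)_i=(B_i\mathbf 1)_i=\sqrt N$. By (4), $\mathsf A$ has the negative eigenvalue $\frac{L+\mu}2(1-q\sqrt N)$. ∎

## Appendix C: Proof of Lemma IV.2

Call a solution of (5) *good* if $h:=\langle\|R_n\|_2^2\rangle<1$. We show that every good solution satisfies (6), and then obtain existence by continuation in $\lambda$.

Put $X_n=I+R_n$ and $v=\langle|u_n-1|^2\rangle$, so that $\langle|u_n|^2\rangle=1+v$. The identity $\langle X_n\rangle=I$ says that

$$
V=\big(I-\lambda\langle u_nB^{(n)}\rangle\big)^{-1}.\tag{14}
$$

In particular $(I-E)V=I-E$. Also $u_n\ne0$, because $\tau(X_n)=1$.

*Step 1: A tilted average.* Define

$$
p_n=\frac{|u_n|^2}{N_c(1+v)},\qquad\bar B=\sum_np_nB^{(n)},\qquad Y=\frac{\langle\bar u_nX_n\rangle}{\sqrt{1+v}}=\sqrt{1+v}\,(I-\lambda\bar B)V .
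$$

By (5), $\langle\bar u_nX_n\rangle=I+\langle(\bar u_n-1)R_n\rangle$. The second term is traceless, and its squared $L^2$ norm is at most $vh$. With $a=(h+v)/(1+v)\in[h,1)$, this gives

$$
\|Y\|_2^2\le\frac{1+vh}{1+v}=1+h-a=1-v(1-a).\tag{15}
$$

Since $\|(I-E)Y\|_2^2=(1+v)(1-\tau(E))\ge1-1/\beta$, we also have

$$
\|EY\|_2^2\le\frac1\beta-v(1-a).\tag{16}
$$

*Step 2: Variance under the tilt.* Let $x=\|EV\|_2$ and $y=\|\bar BV\|_2\le x$. Apply (3) with the law $p$ and $\phi(i)=B_iV$. Since $\|B_iV\|_2\le x$,

$$
\begin{aligned}
1+h=\langle\|X_n\|_2^2\rangle&=\|Y\|_2^2+(1+v)|\lambda|^2\sum_np_n\|(B^{(n)}-\bar B)V\|_2^2\\
&\le\|Y\|_2^2+s|\lambda|^2(1+v)(x^2-y^2).
\end{aligned}
$$

The triangle inequality gives $\|EY\|_2\ge\sqrt{1+v}\,(x-|\lambda|y)\ge0$. Moreover,

$$
(x-|\lambda|y)^2-(1-|\lambda|^2)(x^2-y^2)=(|\lambda|x-y)^2\ge0 .
$$

Hence $1+h\le\|Y\|_2^2+\gamma\|EY\|_2^2$. By (15), this implies $a\le\gamma\|EY\|_2^2$.

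Now (16) yields $h\le a\le\gamma/\beta$. Since $\gamma<\beta$, it also yields $a\le1-\beta v(1-a)$. Dividing by $1-a>0$ gives $v\le1/\beta$.

*Step 3: The operator norm.* Take $n$ uniform and apply the reversed inequality of Lemma III.1:

$$
\|\langle u_nB^{(n)}\rangle\|\le\sum_i|\langle u_n\alpha_i^{(n)}\rangle|=\mathbb E\big|\mathbb E[u_n\mid i]\big|\le\sqrt{1+sv}\le\sqrt{1+s/\beta}.
$$

A Neumann series in (14) gives the last bound of (6).

*Step 4: Continuation.* Let $\mathcal G$ be the set of $\lambda$ in the closed disc that admit a good solution. It contains $0$, with $u_n=1$ and $V=I$. It is closed, because (6) confines good solutions to a compact set on which $h\le\gamma/\beta<1$.

To prove that $\mathcal G$ is relatively open, define $V$ by (14) near a good solution. The remaining equations are $\Phi_n(u,\lambda):=\tau(X_n)-1=0$. The map $\Phi$ is holomorphic. It sends the affine space $\{\langle u_n\rangle=1\}$ into the space of mean-zero vectors, which has the same dimension. By the implicit function theorem, it suffices to show that its derivative in $u$ is injective.

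Write a tangent vector as $\dot u_n=u_nc_n$, and write the induced variation of $V$ as $VW$. Then $\dot X_n=c_nX_n+X_nW$. Since $\langle\dot X_n\rangle=0$, we have $W=-\langle c_nX_n\rangle$. With $c_n^\circ=c_n-\langle c_n\rangle$ and $S=\langle c_n^\circ R_n\rangle$, equation (5) gives

$$
\dot\Phi_n=c_n^\circ-\tau(R_nS).
$$

If $\dot\Phi=0$, two applications of Cauchy–Schwarz give

$$
\langle|c_n^\circ|^2\rangle\le h\|S\|_2^2\le h^2\langle|c_n^\circ|^2\rangle .
$$

Thus $c$ is constant, and $\langle\dot u_n\rangle=0$ forces $c=0$. The nearby solutions are good by continuity. The disc is connected, so $\mathcal G$ is the whole disc. ∎

## Appendix D: Proof of Lemma IV.3

By freeness, the $L^2$ space of the generated algebra is the orthogonal sum of $\mathbb C1$ and the alternating tensor products of the centered parts of $\mathcal X$ and $\mathcal Y$. The element $z^k$ is the $k$-th tensor power of $\sum_jx_j\otimes y_j$. This proves the two $L^2$ statements. By faithfulness, operator norms can be computed from left multiplication on this space.

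Let $\Pi$ project onto words that begin with a letter from $\mathcal X$. For centered $x\in\mathcal X$ we have $\Pi^\perp x\Pi^\perp=0$. Thus $x=x^++x^0+x^-$, where

$$
x^+=\Pi x\Pi^\perp,\qquad x^0=\Pi x\Pi,\qquad x^-=\Pi^\perp x\Pi .
$$

Decompose centered elements of $\mathcal Y$ in the same way.

A factor of type $+$ or $0$ produces words beginning in its own algebra. Factors of type $0$ or $-$ from the other algebra annihilate those words. In the expansion of $z^k$, the only surviving sign patterns are therefore $+\cdots+-\cdots-$ and $+\cdots+0-\cdots-$. There are $4k+1$ of them.

Each pattern contributes a product of $k$ operators $z^{ab}=\sum_jx_j^ay_j^b$, of which all but at most one equal $z^{++}$ or $z^{--}$. The operator $z^{++}$ is a projection followed by tensoring on the left with $\sum_jx_j\otimes y_j$, so $\|z^{++}\|\le\|z\|_2$. Taking adjoints gives $\|z^{--}\|\le\|z^*\|_2=\|z\|_2$. Every $z^{ab}$ has norm at most $\sum_j\|x_j\|\|y_j\|$. Summing over the patterns completes the proof. ∎

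## Appendix E: Proofs of Theorems V.1 and V.2

We use the following theorem of Fan, Sun and Wang [16, Sec. 4.2].

> Let $X$ be a GOE matrix normalized to have limiting spectrum $[-2,2]$. Let $\mathbf Y$ be a fixed number of deterministic matrices of the same size, with uniformly bounded norms. Let $x$ be a standard semicircular element free from $\mathbf Y$, where $\mathbf Y$ carries its normalized trace. For every fixed self-adjoint $*$-polynomial $Q$ and $\varepsilon>0$, almost surely for all large sizes, the spectrum of $Q(X,\mathbf Y)$ lies within $\varepsilon$ of the spectrum of $Q(x,\mathbf Y)$.

Applied to $Q^*Q$, it gives $\|Q(X,\mathbf Y)\|\le\|Q(x,\mathbf Y)\|+o(1)$ for every fixed $*$-polynomial $Q$.

*Step 1: Padding.* The case $N_c=1$ is trivial. Otherwise, extend each $B_i$ by zeros to a $D\times D$ matrix, and let $E$ project onto the first $d$ coordinates. Let $O$ be the Haar matrix that defines $F$. Then $M^t$ is the upper-left block of $\widehat M^t$, where

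$$
\widehat M=\sum_nO^\top P_nO\,B^{(n)}.
$$

*Step 2: The free model.* Let $\pi_1,\dots,\pi_{N_c}$ be projections of trace $1/N_c$ that sum to one and generate an algebra free from $M_D(\mathbb C)$. Put $m=\sum_n\pi_nB^{(n)}$. Choose $\lambda_0$ with $\sqrt{1+s/\beta}<1/\lambda_0<\rho$.

For $|\lambda|\le\lambda_0$, take $u$ and $V$ from Lemma IV.2. The element $U=\sum_nu_n\pi_n$ is invertible, and

$$
U(1-\lambda m)V=1+z,\qquad z=\sum_n\pi_nR_n=\sum_n\Big(\pi_n-\frac1{N_c}\Big)R_n .
$$

Both factors in the last sum are centered. By freeness, $\|z\|_2^2=\langle\|R_n\|_2^2\rangle\le\gamma/\beta<1$. By (6), $\|U\|\le\sqrt{2N_c}$, and $\|V\|$ and $\|R_n\|$ are bounded in terms of $N_c,s,\beta,\lambda_0$.

Lemma IV.3 shows that $\sum_k(-z)^k$ converges in norm, with a uniform bound. Hence $(1-\lambda m)^{-1}=V(1+z)^{-1}U$ has norm at most some $C_1(N_c,s,\beta,\lambda_0)$ throughout the disc. Cauchy's estimate gives

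$$
\|m^k\|\le C_1\lambda_0^{-k}.\tag{17}
$$

*Step 3: Transfer to matrices.* We show that, for fixed $k$, $\|\widehat M^k\|\le\|m^k\|+1$ with probability tending to one. It suffices to prove this along every sequence of dimensions and contractions, which gives uniformity.

Let $X$ be a GOE matrix of size $2D$, and let $e_{ab}$ be the $2\times2$ block matrix units. The upper-left block of $\sqrt2\,e_{11}Xe_{21}$ is a matrix $Z$ with independent $\mathcal N(0,1/D)$ entries.

Take $x$ free from $M_{2D}(\mathbb C)$. In the upper-left corner, with normalized trace, $c=\sqrt2\,e_{11}xe_{21}$ is a standard circular element $*$-free from $M_D(\mathbb C)$. Indeed, its $M_D(\mathbb C)$-valued covariances are $Y\mapsto\tau(Y)I$ for $(c,c^*)$ and $(c^*,c)$, and zero for the other two pairs. These determine all mixed moments by the free Wick formula [17].

For $n<N_c$, put $Q_n=P_1+\dots+P_n$. By QR factorization, we may couple $O$ and $Z$ so that $O^\top Q_nO$ is the range projection of $ZQ_nZ^\top$ for every $n$.

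The element $cQ_nc^*$ has a Marchenko–Pastur law with an atom of mass $1-n/N_c$ at zero. Its remaining spectrum is

$$
I_n=\big[(1-\sqrt{n/N_c})^2,\ (1+\sqrt{n/N_c})^2\big]\subset(0,4).
$$

The nonzero eigenvalues of $ZQ_nZ^\top$ eventually lie in any neighborhood of $I_n$ [18]. Choose a continuous $\psi$ with $\psi(0)=0$ and $\psi=1$ near every $I_n$. Eventually $O^\top Q_nO=\psi(ZQ_nZ^\top)$.

The elements $\psi(cQ_nc^*)$ are increasing projections of trace $n/N_c$. They generate an algebra free from $M_D(\mathbb C)$, because multiplying $c$ on the left by a free Haar unitary does not change its joint distribution with $M_D(\mathbb C)$. After adjoining $0$ and $1$, their successive differences therefore realize the $\pi_n$ of Step 2.

Replace $\psi$ by a polynomial within $\varepsilon$ of it on $[0,5]$. This changes $\widehat M^k$ and $m^k$ by $O_{k,N_c}(\varepsilon)$ in norm. The two results are the same $*$-polynomial, evaluated at $X$ or $x$ and at bounded deterministic matrices. The quoted theorem proves the claim.

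*Step 4: All powers.* Choose $k$ with $C_1\lambda_0^{-k}+1\le\rho^k$. By (17) and Step 3, $\|M^k\|\le\rho^k$ with probability tending to one. Since $\|M\|\le N_c$ and $\rho>1$, submultiplicativity gives $\|M^t\|\le N_c^k\rho^t$ for every $t$. This proves Theorem V.1.

*Step 5: The learning recursion.* Since $q^2/(1-q^2)=(\kappa-1)^2/(4\kappa)$, condition (7) is equivalent to $q\sqrt{1+s/\beta}<1$. Let $\mathcal E$ be the event of Theorem V.1 with $\rho=r/q$.

Put $y_n=\sum_i\alpha_i^{(n)}\nabla f_i(w^\circ)$ and $y=\sum_nT_ny_n$. The error $e_t=w_t-w^\circ$ satisfies

$$
e_{t+1}=qMe_t-\eta_*(y+\epsilon_t).
$$

We have $\langle y_n\rangle=0$. Haar invariance and (3) then give

$$
\mathbb E\|y\|^2\le\sum_n\mathbb E\|P_nFy_n\|^2=\langle\|y_n\|^2\rangle\le sG^2 .
$$

Unrolling the recursion on $\mathcal E$ and applying Minkowski's inequality proves (8). ∎

## Appendix F: Proof of Theorem V.3

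We use two standard facts.

1. Independent Haar orthogonal conjugates of bounded deterministic matrices with limiting distributions are asymptotically free from one another and from any bounded deterministic family with a limiting $*$-distribution. Normalized traces converge in probability [19].
2. Free centered self-adjoint variables satisfy $\|\sum_ja_j\|\le\max_j\|a_j\|+2(\sum_j\|a_j\|_2^2)^{1/2}$ [20].

*Step 1: Constants.* Put $b=(1+1/\beta)^{-1/2}$. By hypothesis,

$$
b+\sqrt{(1-b^2)/\beta}=\sqrt{1+1/\beta}>1/q .
$$

We can therefore choose $N_0>\beta$ and $0<\delta<1/2$ so that $q\vartheta(b+\zeta)>1$, where

$$
\vartheta=\frac{1-2\delta}{1+4/\sqrt{N_0}},\qquad\zeta=\sqrt{(1-b^2)\Big(\frac1\beta-\frac1{N_0}\Big)}.
$$

Define $c=\frac{L+\mu}2(1-q\vartheta b)$ and $\varrho_0=\frac{L+\mu}2q\vartheta\zeta$. Then $0<c<\varrho_0$.

*Step 2: Random Hessians.* The vectors $(\tau(T_n))_n$ are bounded. Pass to a subsequence on which their laws converge, and fix a point $g$ in the support of the limit. This choice depends only on the laws of the precoders. Since $\sum_ng_n=1$, the number $a=(N\sum_ng_n^2)^{-1/2}$ is at most one.

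Let $J$ be a diagonal sign matrix with $\tau(J)\to b$. Put $\Xi_n=O_nJO_n^\top-bI$, where the $O_n$ are independent Haar matrices, also independent of the precoder. Let $\chi$ clip a real number to $[-4/\sqrt N,4/\sqrt N]$, and set

$$
B^{(n)}=\vartheta\Big(bI+a\Xi_n-\chi\Big(a\sum_jg_j\Xi_j\Big)\Big).
$$

These matrices are symmetric. By convexity $\|bI+a\Xi_n\|\le1$, so $\|B^{(n)}\|\le1-2\delta$.

The weight matrix is within $2\delta$ of the identity in the maximum row-sum norm. Its inverse thus has norm at most $1/(1-2\delta)$. Consequently there are symmetric contractions $B_i$ with $\sum_i\alpha_i^{(n)}B_i=B^{(n)}$, and the corresponding $A_i$ satisfy A1.

*Step 3: The limiting operator.* Consider any deterministic sequence of admissible precoders with $\tau(T_n)\to g_n$. Pass to a subsequence on which $(T_n)$ converges in $*$-distribution to $(t_n)$.

By the first fact, the $\Xi_n$ converge to centered variables $\xi_n$ that are free from each other and from $(t_n)$. They satisfy $\|\xi_n\|\le2$ and $\|\xi_n\|_2^2=1-b^2$. By the second fact, $\|a\sum_jg_j\xi_j\|\le4/\sqrt N$, so clipping has no effect in the limit. Since $\sum_nt_n=1$, the matrix $M$ converges in $*$-distribution, in probability, to

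$$
\vartheta(b+z),\qquad z=a\sum_n(t_n-g_n)\xi_n .
$$

The rank of $T_n$ is at most $D/N$. Cauchy–Schwarz applied to its singular values gives $g_n^2\le(\beta/N)\|t_n\|_2^2$. Therefore

$$
\|z\|_2^2=a^2(1-b^2)\sum_n\big(\|t_n\|_2^2-g_n^2\big)\ge(1-b^2)\Big(\frac1\beta-\frac1N\Big)\ge\zeta^2 .
$$

Thus $\mathsf A$ converges to $c-\varrho\hat z$, where $\hat z=z/\|z\|_2$ and $\varrho\ge\varrho_0$. By Lemma IV.3, the powers of $\hat z$ are orthonormal.

*Step 4: Polynomial methods.* Expand $\varphi(c-\varrho x)=\sum_k\varphi_kx^k$. Then $\|\varphi(\mathsf A)\|_2^2\to\sum_k\varphi_k^2$ in probability. Since $1=\varphi(0)=\sum_k\varphi_k(c/\varrho)^k$, Cauchy–Schwarz gives

$$
\sum_k\varphi_k^2\ge1-c^2/\varrho_0^2=:4c_0^2 .
$$

For $\varphi(x)=(1-\eta x)^t$, put $c_1=\varrho_0-c$. Then

$$
\sqrt{t+1}\,\Big(\sum_k\varphi_k^2\Big)^{1/2}\ge\sum_k|\varphi_k|=\big(|1-\eta c|+\eta\varrho\big)^t\ge(1+c_1\eta)^t .
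$$

In both cases, the limit of $\|\varphi(\mathsf A)\|_2$ is at least twice the threshold in the theorem.

*Step 5: Random precoders and deterministic Hessians.* Fix $\varepsilon\in(0,1)$. There is an open neighborhood $\mathcal U$ of $g$ with the following property. For all large $d$ and every admissible precoder with $(\tau(T_n))_n\in\mathcal U$, the threshold is reached with probability at least $1-\varepsilon$ over the Hessians. Otherwise, shrinking $\mathcal U$ would produce a sequence that contradicts Steps 3 and 4.

By Fubini's theorem, some deterministic choice of Hessians reaches the threshold with probability at least

$$
(1-\varepsilon)\,\mathbb P\big((\tau(T_n))_n\in\mathcal U\big)
$$

over the precoder. Along the subsequence of Step 2, the last probability has a positive lower limit, by the portmanteau theorem and the choice of $g$. This proves (9).

For deterministic precoders the limiting law is a point mass. The same holds for the Haar precoder, since $\tau(T_n)\to1/N$ in probability. In these cases the last probability tends to one, and we let $\varepsilon\to0$. ∎
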